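# Discretized Diffusion Models Can Be Secretly Sequential: The Limits of Error-Free Parallelization

Claude

*Autonomous unpublished manuscript*

## Abstract

Autospeculative decoding (ASD) reproduces the output law of a $K$-step denoising diffusion probabilistic model (DDPM) exactly. Hu, Das, Sadigh and Anari state that it needs $O(\varepsilon^{1/3}K^{2/3})$ parallel rounds, where $\varepsilon$ is the step size times the trace of the data covariance. We show that no algorithm has this guarantee. In dimension polynomial in $K$, we construct distributions with $\varepsilon=O(1)$ on which simulating the DDPM takes $K-O(\log^3K)$ rounds, even with polynomially many exact denoiser calls per round. For $1/K\le\varepsilon\le1$, the optimal worst-case expected cost of error-free simulation is $\varepsilon K$, up to a factor $O(\log^2(2/\varepsilon))$. We also give a corrected bound for ASD and show that both of its terms are needed.

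## 1 Introduction

A DDPM generates a sample through a long chain of denoiser calls, each of which waits for the previous one. Speculative methods shorten the wait by guessing future states and checking the guesses in parallel. They are attractive because they are *error-free*: the output has exactly the law of the sequential sampler.

Hu et al. (2025) base such a method on a symmetry. After a change of variables, the continuous denoising process has exchangeable increments, so the present drift predicts every future increment. They conclude that ASD has a speedup of order $K^{1/3}$ whenever $\varepsilon=\eta\operatorname{Tr}\operatorname{Cov}[\mu]$ is bounded, where $\eta$ is the step size and $\mu$ is the data distribution.

We ask for the best error-free speedup under this assumption. For constant $\varepsilon$, the answer is a constant. The symmetry belongs to the continuous process, while an error-free algorithm must follow the discretized chain. We build a distribution on which each discretization error moves the chain into a rarer mixture component, where the next error is larger. Along the way, the chain follows a hidden sequence of pointers at one pointer per step.

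Our results are the following.

**An Inherently Sequential DDPM:** For suitable data with $\sqrt\eta\,\|x\|$ sub-Gaussian at constant scale, every polynomial-width algorithm needs $K-O(\log^3K)$ rounds to come within total variation $0.99$ of the DDPM output (Theorem 1).

**The Optimal Error-Free Speedup:** The best worst-case speedup is $1/\varepsilon$, up to a factor $O(\log^2(2/\varepsilon))$ (Theorems 2 and 3). In particular, the adaptive complexity theorem of Hu et al. is false as stated.

**The Rate of Autospeculation:** ASD needs $O(\varepsilon^{1/3}K^{2/3}+\varepsilon K)$ expected rounds. Neither term can be dropped in general. The second disappears under a bound on the diameter of the support (Theorem 4).

The construction uses dimension $d\ge K^{10}$ and very large constants. It determines what the covariance assumption can guarantee. It does not refute an $\widetilde O(d^{2/3})$ bound for ASD in the special regime $K\approx d$.

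### 1.1 Notation

Norms are Euclidean, logarithms are natural, and $B_t$ is a standard Brownian motion. We write $\delta_x$ for a point mass, and $\mathsf{TV}$ and $\mathsf{KL}$ for total variation distance and relative entropy. For a finite measure $\nu$, let
$$Z_\nu(t,y)=\int e^{\langle x,y\rangle-t\|x\|^2/2}\,d\nu(x),\qquad m_\nu(t,y)=\frac1{Z_\nu(t,y)}\int x\,e^{\langle x,y\rangle-t\|x\|^2/2}\,d\nu(x).$$
We call $Z_\nu$ the *weight* of $\nu$. It is additive over mixtures and multiplicative over products. For finitely supported $\nu$, $m_\nu=\nabla_yZ_\nu/Z_\nu$.

## 2 Related Work

Speculative sampling for diffusions was introduced by Hu et al. (2025) and De Bortoli et al. (2025). Soen et al. (2026) add block verification and derive their round bound from that of Hu et al. Anari et al. (2025) obtain $\widetilde O(\sqrt d)$ rounds for approximate sampling of boundedly supported data, on a fine schedule of their choosing. Our Theorem 3 borrows their idea of accepting whole blocks and rarely invoking a slow fallback. For any-order autoregressive models on $n$ tokens, Anari, Gao and Rubinstein (2024) prove a general $\widetilde\Omega(n^{1/3})$ lower bound. They also show that the exponent $2/3$ is tight for their algorithm, and Theorem 4(c) is a Gaussian analogue of this.

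The closest diffusion lower bounds concern sampling $\mu$ from adversarially approximate scores. Xun and Price (2026) prove that $\widetilde\Omega(\sqrt d)$ queries are needed. Kou and Wang (2026) prove round bounds of $\widetilde\Omega(d^{1/3})$ for near-isotropic mixtures and $\Omega(d)$ for exponentially anisotropic boxes. Their oracles hide information in the permitted score error, so these bounds do not constrain the exact-denoiser setting of Hu et al. Inexact scores are also known to allow serial computation (Liu, 2025) and rare unstable Euler trajectories (Zhou, 2026). Our denoiser is exact at every point. We know of no earlier result that rules out a parallel speedup for the exact-denoiser DDPM.

Two of our ingredients are classical. One is the sharp threshold of a random codebook in Gaussian noise, familiar from soft covering (Wyner, 1975) and the random energy model (Derrida, 1981), and used for diffusions by Xun and Price. The other is the round-by-round analysis of pointer chasing (Nisan and Wigderson, 1993). The new step is to make discretization error drive the pointer chase while the covariance stays bounded.

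## 3 Exchangeability under Discretization

We use the stochastic localization (SL) parametrization analyzed by Hu et al. With exact denoiser $m=m_\mu$, the DDPM is the Euler chain
$$y_0=0,\qquad y_{k+1}=y_k+\eta\,m(k\eta,y_k)+\sqrt\eta\,\xi_{k+1},\qquad \xi_{k+1}\sim\mathcal N(0,I).\tag{1}$$
Rescaling the data by $\sqrt\eta$ reduces to $\eta=1$ and preserves $\eta\operatorname{Tr}\operatorname{Cov}[\mu]$. **We take $\eta=1$ everywhere except in Section 5.**

An algorithm of *width* $Q$ submits at most $Q$ points $(t,y)\in[0,\infty)\times\mathbb R^d$ per round and receives the exact values $m(t,y)$. It may use randomness and unlimited computation between rounds. Its *error* on $\mu$ is the total variation distance between its output law and the law of $y_K$.

ASD with speculation length $\theta$ is such an algorithm. An iteration starts from an anchor time $a$, drafts up to $\theta$ steps with the frozen drift $m(a,y_a)$, and verifies them in parallel. This takes two rounds. Given the past, the step from $k$ to $k+1$ is rejected with probability
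$$\mathsf{TV}\big(\mathcal N(m(k,y_k),I),\ \mathcal N(m(a,y_a),I)\big).\tag{2}$$
The first rejected step is corrected and ends the iteration. The committed path has law (1).

The continuous SL process is $\bar y_t=tx+B_t$ with $x\sim\mu$. Its increments over equal intervals are exchangeable, and $m(t,\bar y_t)$ is a martingale. Let $\mathbb E_{\rm SL}$ and $\mathbb E_{\rm Eu}$ denote expectation over the paths $(\bar y_k)_{k\le K}$ and $(y_k)_{k\le K}$.

**Lemma 1 (Change of Measure).** *If $\operatorname{Tr}\operatorname{Cov}[\mu]\le\varepsilon$, then every path functional $0\le g\le1$ satisfies*
$$\mathbb E_{\rm Eu}\,g\le2\,\mathbb E_{\rm SL}\,g+\varepsilon .$$
*If $\operatorname{diam}(\operatorname{supp}\mu)^2\le1/24$, then every $g\ge0$ satisfies $\mathbb E_{\rm Eu}\,g\le2(\mathbb E_{\rm SL}\,g^2)^{1/2}$.*

The proof is in Appendix A. Hu et al. bound (2) using martingale identities that hold under $\mathbb E_{\rm SL}$, but the running time is an expectation under $\mathbb E_{\rm Eu}$. Lemma 1 repairs this at a cost of $\varepsilon$ per step. Our construction shows that this cost is essentially unavoidable.

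## 4 The Relay Distribution

Fix a large integer $\kappa$ and let $K\ge\kappa^2$. Put $J=\{\kappa,\dots,K-1\}$ and $n=\lfloor K^{10}/2\rfloor$. The coordinates consist of:

- a one-dimensional *track*;
- a *fuse block* $\mathbb R^n$;
- a *register* $j$ of dimension $b_j=\lceil j^{1/3}\rceil$ for each $\kappa-1\le j\le K-1$.

There are fewer than $K^{10}$ coordinates. Any further coordinates of the data are zero. All random choices below are independent.

**Fuses:** A *fuse with expiry $\tau$ and strength $V$* is the empirical distribution of $\lceil e^{(\tau+1/2)V/2}\rceil$ independent uniform points of $\{\pm\sqrt{V/n}\}^n$. On pure noise, it has weight close to $1$ and mean close to $0$ through time $\tau$. From time $\tau+1$ on, its weight is tiny. The SL process would drift along one codeword and keep the fuse alive. The Euler chain drifts along the mean, so it lets the fuse expire.

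Let $\phi_0$ have expiry $\kappa-1$ and strength $\kappa^4$. For $j\in J$, let $\phi_j$ have expiry $j$ and strength $2^{28}j^{5/2}$.

**Pointers:** Put $r_j=j^{7/10}$. For $j\in J$, let $U_j$ be a maximal $r_j$-separated subset of the sphere of radius $r_j$ in register $j$. The standard cap and volume bounds give $e^{b_j/8}\le|U_j|\le3^{b_j}$. Let $U_{\kappa-1}$ consist of one vector $s_{\kappa-1}$ of norm $r_{\kappa-1}$.

Draw uniformly random functions $f_j:U_{j-1}\to U_j$ and set $s_j=f_j(s_{j-1})$. With independent standard Gaussians $G_j(u,v)$, define
$$W_j(u,v)=\mathbf 1[v=f_j(u)]+e^{-j^2}\big(j+G_j(u,v)\big),\qquad \rho_j=\sum_{u\in U_{j-1},\,v\in U_j}W_j(u,v)\,\delta_{(u,v)}.$$
The atom $(u,v)$ occupies registers $j-1$ and $j$ and is zero in the other registers. The Gaussian term limits how much an infinite-precision answer can reveal about $f_j$.

**Stages:** The *relay* is
$$\nu=\nu_0+\sum_{j\in J}\nu_j,\qquad \nu_0=\delta_0\otimes\phi_0\otimes\delta_0,\qquad \nu_j=e^{-j^{5/2}/100}\;\delta_{j^{3/4}}\otimes\phi_j\otimes\rho_j .$$
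Stage $k$ will dominate the posterior at time $k$. Later stages have too little prior mass, recent stages have expired, and the track has carried the chain away from the older ones.

Call the instance *valid* if $|G_j(u,v)|\le j$ for all $j,u,v$. Then each $\rho_j$ is nonnegative with mass in $[1,e^j]$. Atoms of $\nu_j$ have $\|x\|^2\le2^{29}j^{5/2}$ for $j\in J$. Hence, for large $\kappa$ and $C_0=10\kappa^4$, a valid instance satisfies
$$1\le\int d\nu\le\int e^{\|x\|^2/C_0}d\nu\le e^{1/10}+\sum_{j\ge\kappa}e^{\,j-j^{5/2}/200}\le2.\tag{3}$$

The intended drift is $z_k=0$ for $k<\kappa$. For $k\in J$, it is the vector $z_k$ with $k^{3/4}$ on the track, $s_{k-1}$ and $s_k$ in their registers, and zero elsewhere. Define the *ideal chain*
$$\tilde y_k=B_k+\sum_{l<k}z_l .$$
Let $\operatorname{dec}(y)$ be the point of $U_{K-1}$ nearest to register $K-1$ of $y$. The next two lemmas are proved in Appendix B.

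**Lemma 2 (The Relay Runs).** *For every $\alpha\in(0,1/10]$, all sufficiently large $\kappa$ and all $K\ge\kappa^2$, the following hold together with probability at least $1-\alpha$ over the instance and $B$:*

1. *The instance is valid and $\operatorname{dec}(\tilde y_K)=s_{K-1}$.*
2. *$\sum_{k<K}\|m_\nu(k,\tilde y_k)-z_k\|\le\alpha$.*
3. *$Z_\nu(k,\tilde y_k)\ge e^{k-\kappa^3}$ for all $k<K$.*

**Lemma 3 (No Shortcuts).** *Let $\mu\propto\nu$, or let $\mu\propto\delta_0+p\,\delta_R\otimes\nu$ with one extra coordinate and fixed $p,R>0$. Put $k_1=\max\{\kappa,\lceil10^6\log^3(KQ)\rceil\}$. For any width-$Q$ algorithm with at most $K-k_1-2$ rounds, the probability that the instance is valid and the algorithm outputs $s_{K-1}$ is at most $K^{-2}$.*

## 5 Theoretical Guarantees

The results below hold for every step size $\eta>0$ and are proved in Appendix C.

**Theorem 1 (No Parallel Speedup).** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $K\ge C$ and $d\ge K^{10}$. Every width-$Q$ algorithm with at most $K-C\log^3(KQ)$ rounds has error at least $1-\delta$ on some finitely supported $\mu$ on $\mathbb R^d$ with*
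$$\mathbb E_\mu\exp(\eta\|x\|^2/C)\le2 .$$
*In particular, $\eta\operatorname{Tr}\operatorname{Cov}[\mu]\le C$.*

For small $\varepsilon$, the chain is close in total variation to the SL process. The obstruction persists on an event of probability almost $\varepsilon$.

**Theorem 2 (Cost of Error-Free Simulation).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge C$, $d\ge K^{10}$ and $\varepsilon\in[1/K,1]$, and put*
$$\Delta=\frac{c\,\varepsilon}{\log^2(2/\varepsilon)},\qquad K'=K-C\log^3(KQ).$$
*Every width-$Q$ algorithm with at most $K'$ rounds has error at least $\Delta$ on some finitely supported $\mu$ on $\mathbb R^d$ with $\eta\operatorname{Tr}\operatorname{Cov}[\mu]\le\varepsilon$. Every width-$Q$ algorithm that is error-free on this class uses more than $K'$ rounds, with probability at least $\Delta$, on some member of it.*

**Theorem 3 (A Nearly Matching Algorithm).** *Let $\varepsilon\in[1/K,1]$. There is an error-free algorithm of width $K^2$ that uses $O(\varepsilon K)$ expected rounds whenever $\eta\operatorname{Tr}\operatorname{Cov}[\mu]\le\varepsilon$, in any dimension. For any $\delta\in(0,1)$, it can be stopped after $O(\sqrt{\varepsilon K}/\delta^2)$ rounds with error at most $\varepsilon+\delta$.*

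**Theorem 4 (Adaptive Complexity of ASD).** *Let $\varepsilon\in[1/K,1]$ and $\eta\operatorname{Tr}\operatorname{Cov}[\mu]\le\varepsilon$.*

*(a) With $\theta=\lceil(K/\varepsilon)^{1/3}\rceil$, ASD uses $O(\varepsilon^{1/3}K^{2/3}+\varepsilon K)$ expected rounds.*

*(b) If also $\eta\operatorname{diam}(\operatorname{supp}\mu)^2\le1/24$, the term $\varepsilon K$ can be omitted.*

*(c) If $\mu=\mathcal N(0,I_d)$, $\eta=1/K$ and $\varepsilon=d/K$, then ASD uses $\Omega(\varepsilon^{1/3}K^{2/3})$ expected rounds for every $\theta$.*

**Comparison with the Stated Guarantee:** Hu et al. assume $\operatorname{Tr}\operatorname{Cov}[\mu]\le\beta d$ and claim $O(K^{2/3}(\beta d\eta)^{1/3})$ expected rounds, along with a high-probability version. Theorem 2 with $\beta=1$ and $\eta=1/d$ contradicts both claims. No change of drafter, coupling or verification rule can restore them at polynomial width. Their correctness theorem and their experiments are unaffected.

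**The Optimal Rate:** Write $T=\eta K$ for the time horizon. At polynomial width $Q\ge K^2$, Theorems 2 and 3 identify the worst-case error-free cost as $\varepsilon K=T\operatorname{Tr}\operatorname{Cov}[\mu]$, up to $O(\log^2(2/\varepsilon))$. This is also the number of sequential steps at which the Girsanov bound first certifies constant accuracy.

**A Threshold in the Allowed Error:** Fix a small $\varepsilon$ and let $K$ grow. Error $2\varepsilon$ is achievable in $O_\varepsilon(\sqrt K)$ rounds. Error below $c\varepsilon/\log^2(2/\varepsilon)$ requires $(1-o(1))K$ rounds, even at width $\exp(o(K^{1/3}))$.

## 6 Conclusion and Future Work

Under a covariance assumption, exchangeability accelerates a DDPM outside an event of probability about $\varepsilon$. On that event the chain can be almost fully sequential, and an error-free algorithm must pay for it. We leave open whether the factor $\log^2(2/\varepsilon)$ is necessary, how far the dimension $K^{10}$ can be reduced, and what happens for geometric step-size schedules.

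## References

- N. Anari, C. Baronio, C. Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. arXiv:2308.03686, 2023.
- V. De Bortoli, A. Galashov, A. Gretton, A. Doucet. Accelerated diffusion models via speculative sampling. ICML, 2025.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.
- H. Hu, A. Das, D. Sadigh, N. Anari. Diffusion models are secretly exchangeable: parallelizing DDPMs via autospeculation. arXiv:2505.03983, 2025.
- Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Y. Liu. Perfect diffusion is $\mathsf{TC}^0$ – bad diffusion is Turing-complete. arXiv:2507.12469, 2025.
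- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- A. Soen, H. Husain, V. De Bortoli, A. Doucet. Accelerating speculative diffusions via block verification. arXiv:2606.13426, 2026.
- A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## A Mathematical Preliminaries

We repeatedly use
$$\tfrac13\min(1,\|u-v\|)\le\mathsf{TV}\big(\mathcal N(u,I),\mathcal N(v,I)\big)\le\min(1,\|u-v\|).\tag{4}$$

**Lemma 4 (Coupling).** *Suppose $y$ and $\tilde y$ start at the same point and have conditional increment laws $\mathcal N(m(k,y_k),I)$ and $\mathcal N(z_k,I)$. They can be coupled so that, for every $a>0$,*
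$$\mathbb P\Big[y\ne\tilde y\ \text{ and }\ \sum_k\|m(k,\tilde y_k)-z_k\|\le a\Big]\le a .$$

*Proof.* Couple each step maximally until the paths separate. Let $e_k$ be the $k$th summand, which is known before step $k$. By (4), the probability in question is at most $\mathbb E\sum_ke_k\mathbf 1[e_0+\dots+e_k\le a]\le a$. ∎

**Proof of Lemma 1.** The process $\bar m_t=m(t,\bar y_t)$ is the conditional mean of $x$ given the path up to time $t$. It is also the drift of $\bar y$ in its own filtration. Put $A_t=\int_0^t\|\bar m_s-\bar m_{\lfloor s\rfloor}\|^2ds$. As in Benton et al. (2023), Girsanov's theorem and orthogonality of martingale increments give
$$\mathsf{KL}(\mathbb P_{\rm SL}\,\|\,\mathbb P_{\rm Eu})\le\tfrac12\mathbb EA_K\le\tfrac12\sum_{k<K}\mathbb E\|\bar m_{k+1}-\bar m_k\|^2\le\varepsilon/2 .$$
Let $p$ and $q$ be the SL and Euler path densities. The first claim follows from $q\le2p+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathsf{KL}(p\|q)$.

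Under the diameter assumption, $\mathbb E[A_K-A_t\mid\bar y_{\le t}]\le1/12$ for every $t$. Indeed, the rest of the current unit interval contributes at most $1/24$. The later intervals contribute at most the trace of the posterior covariance, which is also at most $1/24$. Iterated conditioning (Khas'minskii's argument) gives $\mathbb EA_K^l\le l!\,12^{-l}$, so $\mathbb Ee^{6A_K}\le2$.

The interpolated Euler process has density $e^{M-A_K/2}$ relative to SL, where $M$ is the terminal value of a martingale with quadratic variation $A$. Its second moment is at most
$$(\mathbb Ee^{4M-8A_K})^{1/2}(\mathbb Ee^{6A_K})^{1/2}\le\sqrt2 .$$
The second claim follows by Cauchy–Schwarz. ∎

## B Properties of the Relay

### B.1 Expiry of a Fuse

**Lemma 5.** *Let $\phi$ be a fuse with integer expiry $\tau\ge1$ and strength $V$, independent of $B$, and suppose $n\ge\tau^2V^2$. For an integer $k\ge0$, write $F=Z_\phi(k,B_k)$ and $\nabla F=\nabla_yZ_\phi(k,B_k)$. Then $\mathbb EF=1$, and:*

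*(a) If $k>\tau$, then $\mathbb P[F>e^{-a}]\le2e^{-a}$ for $a=V(k-\tau)/(64k)$.*

*(b) If $k\le\tau$, then $\mathbb E|F-1|+\mathbb E\|\nabla F\|\le2(1+\sqrt V)e^{-V/(64\tau)}+3\tau V/\sqrt n$.*

*Proof.* Let $N$ be the number of codewords and $w(x)=e^{\langle x,B_k\rangle-kV/2}$. Since $\|x\|^2=V$, we have $\mathbb Ew(x)^p=e^{p(p-1)kV/2}$. Taking $p=1$ gives $\mathbb EF=1$.

(a) Put $D=k-\tau-\frac12\ge(k-\tau)/2$ and $s=D/(2k)$. By subadditivity of $u\mapsto u^{1-s}$,
$$\mathbb EF^{1-s}\le N^se^{-s(1-s)kV/2}\le2e^{-VD^2/(8k)}\le2e^{-2a}.$$
Now apply Markov's inequality.

(b) For independent random vectors $Y_l$ and $1\le p\le2$, symmetrization gives
$$\mathbb E\Big\|\sum_l(Y_l-\mathbb EY_l)\Big\|^p\le2^p\,\mathbb E\Big(\sum_l\|Y_l\|^2\Big)^{p/2}\le2^p\sum_l\mathbb E\|Y_l\|^p .$$
Apply this conditionally on $B$, with $p=1+1/(4\tau)$. Writing $\bar F=\mathbb E[F\mid B]$, we get
$$\mathbb E|F-\bar F|^p\le2^pN^{1-p}e^{p(p-1)\tau V/2}\le2^pe^{-V/(32\tau)} .$$
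Thus $\mathbb E|F-\bar F|\le2e^{-V/(64\tau)}$. The same argument for $xw(x)$ gives $\mathbb E\|\nabla F-\nabla\bar F\|\le2\sqrt Ve^{-V/(64\tau)}$.

For two independent codewords, $\mathbb E_B[w(x)w(x')]=e^{k\langle x,x'\rangle}$. Therefore
$$\mathbb E(\bar F-1)^2=\cosh^n(kV/n)-1\le k^2V^2/n,$$
$$\mathbb E\|\nabla\bar F\|^2=\mathbb E\big[\langle x,x'\rangle e^{k\langle x,x'\rangle}\big]=V\tanh(kV/n)\cosh^n(kV/n)\le2kV^2/n .$$
The triangle inequality and Cauchy–Schwarz finish the proof. ∎

### B.2 Proof of Lemma 2

Here $O(\cdot)$ hides absolute constants, and $o(1)$ refers to $\kappa\to\infty$, uniformly in $K\ge\kappa^2$. The *leader* at time $k$ is stage $\ell(k)=0$ if $k<\kappa$, and stage $\ell(k)=k$ otherwise. For a stage $j$ and a time $k$, write $i=\max(j,k,\kappa)$. At most $(i+1)^2$ pairs share a value of $i$.

Let $F_j(k)$ be the weight of $\phi_j$ at time $k$ on the fuse block of $\tilde y_k$. This block is pure Brownian motion, so Lemma 5 applies.

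**Step 1: Typical events.** Each of the following holds with probability $1-o(1)$.

- **(E1)** The instance is valid.
- **(E2)** For all $k$, the track coordinate of $B_k$ has absolute value at most $\max(k,\kappa)^{3/5}$. For all $j,k$, register $j$ of $B_k$ has norm at most $\max(j,k)^{7/10}/20$.
- **(E3)** $F_j(k)\le e^i$ for all $j,k$.
- **(E4)** $F_j(k)\le e^{-4k^{3/2}(k-j)}$ for $j\in J$ with $k/256\le j<k$. Also $F_0(k)\le e^{-2^{-14}\kappa^3}$ for $\kappa\le k\le256\kappa$.
- **(E5)** $\sum_{k<K}\big(|F_{\ell(k)}(k)-1|+\|\nabla F_{\ell(k)}(k)\|\big)\le\alpha/4$.

Event (E1) fails with probability at most $\sum_{j\ge\kappa}2\cdot9^{b_j}e^{-j^2/2}$. For (E2), register $j$ has expected norm at most $\sqrt{b_jk}=O(i^{2/3})$. Gaussian concentration then bounds each individual failure probability, including those for the track, by $2e^{-\Omega(i^{1/5})}$. Event (E3) follows from Markov's inequality and (E4) from Lemma 5(a), again with summable failure probabilities. By Lemma 5(b), the sum in (E5) has expectation $o(1)+O((\kappa^6+K^{9/2})/\sqrt n)=o(1)$.

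Assume all five events. Register $K-1$ of $\tilde y_K$ is within $K^{7/10}/20<r_{K-1}/2$ of $s_{K-1}$. This proves claim 1.

**Step 2: The leader dominates.** Put $S_k=\sum_{\kappa\le l<k}l^{3/4}\le k^{7/4}$. Each register receives drift in at most two steps. Hence registers $j-1$ and $j$ of $\tilde y_k$ have norm at most $3i^{7/10}$. Using (E2) and the mass bounds for $\rho_j$, we obtain
$$\Lambda_j:=\log Z_{\nu_j}(k,\tilde y_k)=H(j)+\log F_j(k)+O(i^{7/5}),\tag{5}$$
where
$$H(j)=-\tfrac1{100}j^{5/2}+j^{3/4}S_k-\tfrac k2j^{3/2}-kj^{7/5}.$$
By (E5), the leader has $F_{\ell(k)}(k)\ge1/2$. For $0\le j<k$, the mean value theorem gives
$$H(j)-H(k)\le\big(\tfrac1{40}+\tfrac34+\tfrac75\big)k^{3/2}(k-j)\le3k^{3/2}(k-j).\tag{6}$$
We claim that $\Lambda_j-\Lambda_{\ell(k)}\le-i$ for every stage $j\ne\ell(k)$. There are four cases.

*Future stages: $j>k$.* If $k<\kappa$, then $S_k=0$ and $H(j)-H(0)\le-j^{5/2}/100$. If $k\ge\kappa$, the map $u\mapsto uS_k-ku^2/2$ decreases for $u\ge k^{3/4}$, so
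$$H(j)-H(k)\le-(j^{5/2}-k^{5/2})/100\le-j^{3/2}/100 .$$
In both situations, (E3) gives $\Lambda_j-\Lambda_{\ell(k)}\le-j^{3/2}/100+O(j^{7/5})$.

*Recent stages: $j\in J$ and $k/256\le j<k$.* By (6) and (E4), $\Lambda_j-\Lambda_k\le-k^{3/2}+O(k^{7/5})$.

*Stage $0$ when $\kappa\le k\le256\kappa$.* By (6) and (E4), $\Lambda_0-\Lambda_k\le-2^{-14}\kappa^3+O(\kappa^{5/2})$.

*Old stages: $k>256\kappa$ and $j<k/256$, including $j=0$.* Here
$$S_k\ge\tfrac47\big((k-1)^{7/4}-(k/256)^{7/4}\big)\ge0.56\,k^{7/4}.$$
So $H(k)\ge0.04\,k^{5/2}$, while $H(j)\le j^{3/4}S_k\le k^{5/2}/64$. By (E3), $\Lambda_j-\Lambda_k\le-0.02\,k^{5/2}+O(k^{7/5})$.

Each bound is at most $-i$ for large $\kappa$. Atoms of stage $j$ and of the leader have norm $O(i^2)$. Replacing $m_\nu$ by $m_{\nu_{\ell(k)}}$ therefore changes the sum in claim 2 by at most $\sum_{i\ge\kappa}O(i^4e^{-i})=o(1)$.

The same estimates give $\Lambda_{\ell(k)}\ge k$ for $k>256\kappa$, and $\Lambda_{\ell(k)}\ge-O(\kappa^{5/2})$ otherwise. This proves claim 3.

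**Step 3: The leader has the intended mean.** Its track coordinate agrees with $z_k$ exactly. Its fuse block is $\nabla F/F$, and by (E5) the norms of these blocks sum to at most $\alpha/2$. It remains to consider the registers when $k\in J$.

All atoms of $\rho_k$ have the same norm. Register $k$ of $\tilde y_k$ contains only noise. If $k>\kappa$, register $k-1$ contains $s_{k-1}$ plus noise. Both noise vectors have norm at most $r_k/20$. We compare the posterior mass of an atom $(u,v)$ with that of $(s_{k-1},s_k)$, whose coefficient in $\rho_k$ is at least $1$.

- If $u\ne s_{k-1}$, then $k>\kappa$ and $\langle u,s_{k-1}\rangle\le r_{k-1}^2/2$. The ratio is at most $2e^{-r_{k-1}^2/2+r_k^2/5}\le2e^{-r_k^2/4}$.
- If $u=s_{k-1}$ and $v\ne s_k$, the ratio is at most $2ke^{-k^2+r_k^2/10}$.

There are at most $9^{b_k}$ atoms, so these ratios sum to at most $e^{-k}$. The register errors therefore sum to $\sum_{k\ge\kappa}O(ke^{-k})=o(1)$. This proves claim 2. ∎

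### B.3 Proof of Lemma 3

Fix the fuses and the algorithm's randomness. For either form of $\mu$, an oracle answer is determined by the values $Z_{\rho_j}$ and $\nabla Z_{\rho_j}$ at the query. For each $j$, these are at most $1+2b_j\le K$ linear functionals of $W_j$.

It therefore suffices to consider a deterministic player who receives, in each round, $KQ$ linear functionals of its choice from every $W_j$. This game is also defined on invalid instances, where the simulated algorithm may be continued arbitrarily. We do not condition on validity. We may assume that there are exactly $K-k_1-2$ rounds.

Write $T_j=(f_j,G_j)$. Let $\mathcal F_r$ be generated by the answers of the first $r$ rounds and by $T_\kappa,\dots,T_{k_1+r}$. In passing from $\mathcal F_{r-1}$ to $\mathcal F_r$, we reveal a separate function of each $T_j$, chosen using $\mathcal F_{r-1}$. By induction, the tables $T_j$ are conditionally independent given $\mathcal F_r$.

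**Information about one table.** Fix $j>k_1+r$ and condition on all other tables. By Gram–Schmidt, the at most $K^2Q$ adaptive measurements of $W_j$ may be taken orthonormal. Up to a known shift, each is then a signal of magnitude at most $|U_{j-1}|^{1/2}$ plus $\mathcal N(0,e^{-2j^2})$ noise. The noise is independent of $f_j$ and of the earlier measurements.

By the Gaussian channel bound, each measurement carries at most $\frac12\log(1+|U_{j-1}|e^{2j^2})\le2K^2$ nats about $f_j$. The other tables are independent of $f_j$, and together with these measurements they determine $\mathcal F_r$. Hence the mutual information satisfies
$$I(f_j;\mathcal F_r)\le2K^4Q.\tag{7}$$

**One pointer per round.** Now take $j=k_1+r+1$ and define
$$\Delta_r(u)=\mathsf{TV}\big(\operatorname{Law}(f_j(u)\mid\mathcal F_r),\operatorname{Unif}(U_j)\big),\qquad e_r=\mathbb E\,\Delta_r(s_{j-1}).$$
Since $s_{j-1}$ is $\mathcal F_r$-measurable, $e_r$ is the expected distance of $\operatorname{Law}(s_j\mid\mathcal F_r)$ from uniform. Clearly $e_0=0$.

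The values $f_j(u)$ are independent, so $\sum_uI(f_j(u);\mathcal F_r)\le I(f_j;\mathcal F_r)$. Also $|U_{j-1}|\ge e^{k_1^{1/3}/8}\ge(KQ)^{12}$. Pinsker's inequality, Jensen's inequality and (7) give
$$\frac1{|U_{j-1}|}\sum_u\mathbb E\,\Delta_r(u)\le\sqrt{\frac{K^4Q}{|U_{j-1}|}}\le K^{-4}.$$

Let $r\ge1$. Given $\mathcal F_{r-1}$, the function $\Delta_r$ depends only on $T_j$, through its answers in round $r$. The pointer $s_{j-1}$ depends only on $T_{j-1}$. They are therefore conditionally independent. Replacing $s_{j-1}$ by a uniform address changes $\mathbb E\,\Delta_r(s_{j-1})$ by at most $e_{r-1}$, so $e_r\le e_{r-1}+K^{-4}$.

At $r=K-k_1-2$ we have $j=K-1$. The player guesses $s_{K-1}$ with probability at most $K^{-3}+1/|U_{K-1}|\le K^{-2}$. ∎

## C Proofs of the Theoretical Guarantees

### C.1 Proof of Theorem 1

Take $\alpha=\delta/10$, choose $\kappa$ as in Lemma 2, and let $\mu\propto\nu$. By (3), every valid instance satisfies the moment condition when $C\ge C_0$.

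By Lemmas 2 and 4, with probability at least $1-2\alpha$ the instance is valid and $\operatorname{dec}(y_K)=s_{K-1}$. For large $C$, Lemma 3 bounds the probability of the same event for the algorithm's output by $K^{-2}$. Averaging over instances gives a valid one on which the two probabilities of $\{y:\operatorname{dec}(y)=s_{K-1}\}$ differ by at least $1-2\alpha-K^{-2}\ge1-\delta$. ∎

### C.2 Proof of Theorem 2

Take $\alpha=1/10$, so that $\kappa$ and $C_0$ are absolute constants. Add one *gate* coordinate and put
$$\mu\propto\delta_0+p\,\delta_R\otimes\nu,\qquad p=e^{-R^2/2},$$
where $R\ge2$ solves $2p(R^2+C_0)=\alpha\varepsilon$. Then $R^2=O(\log(2/\varepsilon))$. On a valid instance, (3) gives $\mathbb E_\mu\|x\|^2\le\alpha\varepsilon$. The initial drift has a nonnegative gate coordinate, and its remaining part has norm at most $2p\sqrt{C_0}\le\alpha$.

**Opening the gate.** Let $h=h_0+\log R$, for an absolute constant $h_0$ chosen below. Let $\mathcal O$ be the event that the gate coordinate of $\xi_1$ is at least $R+h/R$. It is independent of the instance. Since $h/R=O(1)$, the Gaussian tail lower bound gives
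$$\mathbb P[\mathcal O]=\Omega\big(e^{-R^2/2-h}/R\big)=\Omega(p/R^2)=\Omega\big(\varepsilon/\log^2(2/\varepsilon)\big).$$

**Running the relay.** Condition on any value of that noise coordinate in $\mathcal O$. The gate coordinate $g_1$ of $y_1$ is then at least $R+h/R$. For $k\ge1$, extend the ideal chain by the gate coordinate
$$\tilde g_k=g_1+(k-1)R+B'_{k-1},$$
where $B'$ is an independent scalar Brownian motion. The maximal inequality for the martingale $e^{-RB'_t-R^2t/2}$ shows that, with probability at least $1-\alpha$, we have $e^{RB'_t+R^2t/2}\ge\alpha$ for all $t$.

Suppose this event and the conclusions of Lemma 2 hold. At time $k\ge1$, the posterior odds of the relay against the atom $\delta_0$ are
$$p\,e^{R\tilde g_k-kR^2/2}Z_\nu(k,\tilde y_k)\ \ge\ e^{\,h+RB'_{k-1}+(k-1)R^2/2}Z_\nu(k,\tilde y_k)\ \ge\ \alpha R\,e^{h_0+k-\kappa^3}.$$
The relay's posterior mean $(R,m_\nu(k,\tilde y_k))$ has norm at most $R+3k+1$. For large $h_0$, the atom therefore changes the drifts by at most $\alpha$ in total.

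Adding the first step and claim 2 of Lemma 2, the total drift discrepancy is at most $3\alpha$. Apply Lemma 4, with the two chains sharing the gate coordinate of the first step. Given $\mathcal O$, with probability at least $1-5\alpha=1/2$ the instance is valid and $\operatorname{dec}(y_K)=s_{K-1}$.

By Lemma 3 and averaging, the algorithm has error at least $\mathbb P[\mathcal O]/2-K^{-2}$ on some valid instance. Since $\varepsilon\ge1/K$, this is at least $\Delta$ for suitable $c,C$.

For the last assertion, stop an error-free algorithm after $K'$ rounds. The resulting error is at most the probability that it had not finished. ∎

### C.3 Proof of Theorem 3

**One block.** Suppose the path is fixed through time $a$, and write $m_k=m(k,y_k)$. Along any continuation, put $v_k=m_k-m_a$. Let $a'$ be the first $k>a$ such that $k=K$ or $\sum_{a<l\le k}\|v_l\|^2>1$. Define $w\ge0$ by
$$w^2=1-\sum_{a<l<a'}\|v_l\|^2 .$$

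A *block* consists of $y_{a+1},\dots,y_{a'}$ and an auxiliary scalar $\zeta$. Under the target law, the path follows (1) and $\zeta\sim\mathcal N(w,1)$. Under the draft law, the drift is frozen at $m_a$ and $\zeta\sim\mathcal N(0,1)$. The likelihood ratio $L$ of target to draft satisfies
$$\log L=\sum_{a<l<a'}\langle v_l,\,y_{l+1}-y_l-m_a\rangle+w\zeta-\tfrac12 .$$
Under the target, $\log L-\frac12$ is a sum of conditionally centered Gaussians whose conditional variances add up to exactly $1$. It is therefore standard Gaussian. Hence $\omega=\mathbb P_{\rm target}[L>K]$ is a known number, and Markov's inequality gives $\omega\le e/K$.

After one round to obtain $m_a$, sample the block as follows.

- With probability $1-\omega$, use rejection sampling. In each round, draw $K$ full draft continuations and query all their states. Accept each resulting block with probability $(L/K)\mathbf 1[L\le K]$, and return the first one accepted.
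- With probability $\omega$, run batches of $K$ independent sequential copies of the target, at most $K$ rounds per batch. Return the first block, in index order, with $L>K$.

The two branches sample the target conditioned on $L\le K$ and on $L>K$. Their mixture is exact, and the width is at most $K^2$.

Trials with success probability $\pi$ need at most $1+1/(K\pi)$ batches in expectation. Here $\pi=(1-\omega)/K$ in the first branch and $\pi=\omega$ in the second. The expected number of rounds per block is thus at most
$$1+(1-\omega)\Big(1+\frac1{1-\omega}\Big)+\omega K\Big(1+\frac1{K\omega}\Big)<7 .$$

**The number of blocks.** The block boundaries $0=a_0<\dots<a_N=K$ are stopping times of the path. Put $\Gamma_l=\max_{a_l\le k\le a_{l+1}}\|m_k-m_{a_l}\|$. Every block except possibly the last has $(a_{l+1}-a_l)\Gamma_l^2>1$. Therefore
$$N-1\le\sum_l\sqrt{a_{l+1}-a_l}\;\Gamma_l\le\Big(K\sum_l\Gamma_l^2\Big)^{1/2}.$$
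Under SL, optional stopping and Doob's inequality give $\mathbb E_{\rm SL}\sum_l\Gamma_l^2\le4\varepsilon$. So $\mathbb E_{\rm SL}N\le1+2\sqrt{\varepsilon K}\le3\sqrt{\varepsilon K}$. Lemma 1 with $g=N/K$ yields
$$\mathbb E_{\rm Eu}N\le6\sqrt{\varepsilon K}+\varepsilon K\le7\varepsilon K,$$
which proves the first assertion.

For the second, put $n_0=\lceil12\sqrt{\varepsilon K}/\delta\rceil$. Lemma 1 gives $\mathbb P_{\rm Eu}[N>n_0]\le\varepsilon+\delta/2$. By Markov's inequality, the first $\min(N,n_0)$ blocks take more than $14n_0/\delta$ rounds with probability at most $\delta/2$. ∎

### C.4 Proof of Theorem 4

**Upper bounds.** The number of iterations is at most $1+K/\theta$ plus the number of rejections. Put $D_k=\max_{(k-\theta)_+\le a\le k}\|m_k-m_a\|$. By (2) and (4), the expected number of rejections is at most $\mathbb E_{\rm Eu}\sum_{k<K}\min(1,D_k)$. Under SL, Doob's inequality and orthogonality give
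$$\mathbb E_{\rm SL}\Big(\sum_{k<K}D_k\Big)^2\le16K\sum_{k<K}\mathbb E_{\rm SL}\|m_k-m_{(k-\theta)_+}\|^2\le16K\theta\varepsilon .$$
The first part of Lemma 1 bounds the expected number of rejections by $8\sqrt{K\theta\varepsilon}+\varepsilon K$. Under the diameter assumption, the second part bounds it by $8\sqrt{K\theta\varepsilon}$. Substituting $\theta$ proves (a) and (b).

**Lower bound.** After rescaling, $\mu=\mathcal N(0,I_d/K)$ and $m(t,y)=y/(K+t)$. Hence
$$m_{k+1}=m_k+\xi_{k+1}/(K+k+1).$$
Let $L=2\lceil C_1(K^2/d)^{1/3}\rceil$ for a large constant $C_1$. If $L>K$, the claimed bound is $\Omega(1)$ and is trivial. Otherwise, consider a window of $L$ steps starting at time $s$. Condition on the past, and let $a\le s$ be the current anchor.

For $L/2\le l<L$, the vector $m_{s+l}-m_a$ is an isotropic Gaussian with variance at least $L/(8K^2)$ per coordinate. For a small absolute constant $c_1$, its norm exceeds $c_1\sqrt{Ld}/K$ with probability at least $3/4$. With probability at least $1/2$, this holds for at least half of these $l$. In that case, by (4) and $\sqrt{Ld}\le K$, the quantities (2) computed with anchor $a$ sum over the window to $\Omega(L^{3/2}\sqrt d/K)$. For large $C_1$, this sum is at least $4$.

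An iteration contains at most one rejection. So its rejection probabilities, summed from time $s$ until it ends, have expectation at most $1$. By Markov's inequality, the probability that the sum over the window reaches $4$ and the iteration outlasts the window is at most $1/4$.

Each of the $\lfloor K/L\rfloor$ disjoint windows therefore contains the end of an iteration with probability at least $1/4$. This gives $\Omega((Kd)^{1/3})=\Omega(\varepsilon^{1/3}K^{2/3})$ expected rounds. ∎
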